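# Coherence of Probabilistic Inheritance with Overriding and the Lovász Local Lemma

Claude

*Autonomous unpublished manuscript*

## Abstract

Lexicographic entailment answers a query to a probabilistic logic program by inheriting as much knowledge as the evidence permits. We ask when its answers are *coherent*, that is, when the answers for all conjunctions of literals as evidence hold together in one conditional probability. We settle this for Horn taxonomies with defaults from classes to properties and pairwise exclusions between properties, provided that the values surviving overriding are compatible with the exclusions. Such a program is coherent iff it satisfies an interval form of Shearer's criterion for the Lovász Local Lemma. For the case without classes, we derive a sharp threshold and compare the answers with those of maximum entropy. For ground programs in general, deciding coherence is EXP-complete, already with Horn clauses and three probabilistic facts. Hence, unless PSPACE = EXP, no polynomial-space semantics is always coherent and keeps the lexicographic answers whenever they are coherent.

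## 1 INTRODUCTION

Reference-class reasoning transfers the statistics of a class to its subclasses, unless more specific knowledge overrides them. Lukasiewicz [11] made this principle a semantics for probabilistic logic programs, called *lexicographic entailment*, which later became the basis of expressive probabilistic description logics [13]. It preserves imprecision, needs no network structure, and has the same propositional complexity as logical entailment.

However, it selects its preferred distributions separately for each piece of evidence. Nothing in the definition makes the answers to different queries fit together. An agent who acts on several of them needs to know whether they can all be true.

This is an old concern. Levi [10] and Seidenfeld [16] showed by examples that Kyburg's rules for reference classes conflict with conditioning (see also [9]). In the other direction, random worlds [1] and maximum entropy [8] obtain some inheritance by conditioning. Weaker lexicographic semantics that do not inherit probabilistic knowledge are studied in [12]. To our knowledge, no exact criterion has been given for when inherited probabilities are compatible with conditioning. The relationship to maximum entropy is posed as a problem in [11].

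We obtain the following results, where evidence is a conjunction of literals:

- We characterize coherence for clash-free inheritance programs, which combine a Horn taxonomy, defaults from classes to properties, and pairwise exclusions. The criterion is an interval form of the optimal Lovász Local Lemma. Without exclusions, every consistent inheritance program is coherent.

- For probabilistic facts with a common interval, each excluding at most $d$ others, we determine the exact worst-case threshold for coherence.

- For facts with pairwise exclusions and positive lower bounds, maximum entropy contradicts lexicographic entailment as soon as a fact involved in an exclusion has an upper bound below $1/2$. Minimum relative entropy from a suitable product prior confirms all answers under the classical Local Lemma condition.

- Coherence of ground programs is EXP-complete, even for 1-conjunctive programs with three defaults. Unless PSPACE = EXP, this rules out every polynomial-space repair that keeps the answers of coherent programs.

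The characterization builds on Shearer's measure, induction, and tree recursion [17] (see also [15, 6]). We run the induction with reversed inequalities and use thinning as in [7]. The hardness proof simulates Boolean computation by maxima and averages, as in [14]. The closest complexity results concern assessments that are themselves the input. Checking a list of interval assessments is NP-complete [2], and checking the compatibility of two conditional distributions given by circuits is PSPACE-complete [4]. Here the assessments are generated by inheritance, so a reduction must control the answers under all evidence.

The proofs are in the appendices.

## 2 PRELIMINARIES

### 2.1 PROBABILISTIC LOGIC PROGRAMS

We use the framework of [11] and identify a program with its grounding over a finite set of atoms. A *world* is a set of atoms. A distribution $Pr$ on worlds satisfies the *conditional constraint* $(\psi|\phi)[l,u]$ iff $Pr(\phi)=0$ or $Pr(\psi|\phi)\in[l,u]$. A *program* $P$ is a finite set of such constraints with $0\le l\le u\le1$.

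Constraints with interval $[0,0]$ or $[1,1]$ are *strict*. The others are *defaults*, and they form the set $D$. A default $(a|\top)[l,u]$ with an atom $a$ is a *probabilistic fact*. The program is *1-conjunctive* iff each $\psi$ is an atom and each $\phi$ is a possibly empty conjunction of atoms. Its strict constraints are then Horn clauses.

Let $W$ be the set of worlds allowed by the strict constraints. We identify a formula with the set of its models in $W$, and call it *possible* iff this set is nonempty.

### 2.2 LEXICOGRAPHIC ENTAILMENT

A set $H\subseteq D$ *tolerates* its member $(\psi|\phi)[l,u]$ iff some distribution on $W$ satisfies $H$ and gives $\phi$ probability 1. Let $D_i$ consist of the members of $D-(D_0\cup\dots\cup D_{i-1})$ that this set tolerates. The program is *consistent* iff $W\neq\emptyset$ and $D=D_0\cup\dots\cup D_k$ for some $k$. If all defaults are facts, this just means that $P$ has a model, and then $D=D_0$.

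The *score* of $H\subseteq D$ is $(|H\cap D_k|,\dots,|H\cap D_0|)$, and scores are compared lexicographically. For possible $\alpha$, consider the distributions on $W$ with $Pr(\alpha)=1$. Let $M_\alpha$ contain those whose set of satisfied defaults has the greatest score. These are the *lex-minimal models* of [11]. The *tight answer* for $(\beta|\alpha)$ is $(\beta|\alpha)[l,u]$, where $l$ and $u$ are the infimum and supremum of $Pr(\beta)$ over $M_\alpha$.

### 2.3 CONDITIONAL PROBABILITIES

We allow conditioning on events of probability zero. A *conditional probability* $\mu$ on $W$ assigns to each nonempty $E\subseteq W$ a distribution $\mu(\cdot|E)$ concentrated on $E$, such that

$$\mu(F'|E)=\mu(F'|F)\,\mu(F|E)\qquad\text{for } F'\subseteq F\subseteq E,\ F\ne\emptyset .$$

Every positive weighting of $W$ induces a conditional probability. We use two immediate consequences of the definition.

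**(C1)** The conditional probabilities on $W$ form a compact set.

**(C2)** If $F\subseteq E\cap E'$ and $\mu(F|E)>0$, then on $F$ the measure $\mu(\cdot|E')$ is a nonnegative multiple of $\mu(\cdot|E)$. Indeed, both are multiples of $\mu(\cdot|F)$ there.

## 3 MOTIVATION AND KEY IDEAS

By *evidence* we mean a possible conjunction of literals, including $\top$.

**Definition 3.1** A *witness* for a consistent program $P$ is a conditional probability $\mu$ on $W$ such that $\mu(b|\alpha)\in[l,u]$ for every tight answer $(b|\alpha)[l,u]$ with an atom $b$ and evidence $\alpha$. We call $P$ *coherent* iff it has a witness.

In the terminology of [2], the set of all these answers is required to be g-coherent. Consistency does not suffice for this.

**Example 3.2** Suppose that being flightless ($b$) excludes both migrating ($a$) and nesting in trees ($c$):

$$P=\{(a|b)[0,0],\ (c|b)[0,0],\ (a|\top)[.4,1],\ (b|\top)[.4,1],\ (c|\top)[.4,1]\}.$$

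This program is consistent. Its answers for $(a|\top)$, $(b|\top)$, and $(c|\neg a)$ all have lower bound $.4$. A witness would thus satisfy

$$.4\le\mu(b|\top)\le\mu(\neg a|\top)\,\mu(\neg c|\neg a)\le .36 .$$

Some restriction on the form of evidence is necessary. Take the single fact $(g|\top)[l,u]$ with $0<l\le u<1$, and $n$ further atoms. Fix a world $I$ containing $g$, and let $E$ consist of $I$ and all worlds $J$ without $g$. If arbitrary formulas were admitted, the fact would be inherited by $E$ and by each $\{I,J\}$. By (C2), each of the $2^n$ worlds $J$ would have $\mu(J|E)\ge l(1-u)$, which is impossible for large $n$.

Example 3.2 suggests the key idea. The Local Lemma [5] assumes *upper* bounds on the probability of an event, given that unrelated events fail. It concludes that all events can fail together. Inheritance supplies *lower* bounds under the same conditions. When related events exclude each other, these bounds push the probability of joint failure down, and coherence is lost when they push it too far.

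## 4 COHERENT INHERITANCE

### 4.1 INHERITANCE PROGRAMS

An *inheritance program* divides its atoms into *classes* $C$ and *properties* $V$. It has constraints of three kinds, where $B\subseteq C$ is read as a conjunction:

- taxonomic constraints $(c|B)[1,1]$ and $(c|B)[0,0]$ with $c\in C$;
- exclusions $(a|b)[0,0]$ with distinct $a,b\in V$;
- defaults $(a|B)[l,u]$ with $a\in V$.

The exclusions are the edges of a graph $G$ on $V$. A *type* is a subset of $C$ satisfying the taxonomic constraints. So a world in $W$ is the union of a type and an independent set of $G$. All example programs in [11] are inheritance programs without exclusions.

Let the program be consistent, and fix a type $t$ and a property $a$. The score of a number $x\in[0,1]$ is the score of the set of defaults $(a|B)[l,u]$ with $B\subseteq t$ and $x\in[l,u]$. Let $J^t_a$ be the set of numbers of greatest score, that is, the values that survive overriding. It is a finite union of disjoint closed intervals. We write $l^t_a$ and $u^t_a$ for its minimum and maximum, and $m^t_a$ for the left endpoint of its last interval.

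The program is *clash-free* iff, for each type $t$, some distribution on the independent sets of $G$ has the marginals $(m^t_a)_{a\in V}$. Informally, the defaults for one property may conflict in any way, but the surviving values of different properties must respect the exclusions.

An *exclusion program* is an inheritance program with no classes and exactly one fact $(a|\top)[l_a,u_a]$ for each $a\in V$.

### 4.2 THE CHARACTERIZATION

For $U\subseteq V$ and $p\in\mathbb R^V$, let

$$Z_U(p)=\sum_{I\subseteq U\text{ independent}}(-1)^{|I|}p^I,\qquad p^I=\prod_{a\in I}p_a .$$

We consider the following condition on vectors $l\le u$ in $[0,1]^V$:

$$Z_U(l)\ \ge\ (1-u_a)\,Z_{U-a}(l)\qquad\text{for all } a\in U\subseteq V. \tag{L}$$

If all $u_a=1$, it says that all $Z_U(l)$ are nonnegative. This is the closed form of Shearer's criterion [17], which is the optimal hypothesis for the Local Lemma. The next theorem is our first main result.

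**Theorem 4.1** *A consistent clash-free inheritance program is coherent iff $(l^t,u^t)$ satisfies (L) for every type $t$.*

The witness that we construct makes larger types negligible against smaller ones. The theorem shows that overriding within a taxonomy is harmless by itself, while exclusions require imprecision.

**Corollary 4.2**

*(a) Every consistent inheritance program without exclusions is coherent.*

*(b) A consistent clash-free inheritance program is incoherent if $l^t_a=u^t_a>0$ and $l^t_b>0$ for some type $t$ and some edge $ab$.*

*(c) An exclusion program is consistent and coherent iff $(l,u)$ satisfies (L). If in addition all $Z_U(l)$ are positive, then a single witness minimizes $\mu(a|\alpha)$ for all atoms $a$ and all evidence $\alpha$ simultaneously.*

### 4.3 THRESHOLDS

We next determine how much imprecision is needed. For $d\ge2$, let

$$\lambda_d(u)=\max_{0\le y\le u}\frac{y}{(1+y)^d}=\begin{cases}u/(1+u)^d&\text{if }u\le 1/(d-1),\\ (d-1)^{d-1}/d^d&\text{otherwise.}\end{cases}$$

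**Theorem 4.3** *Let $d\ge2$, $0<l\le u\le 1$, and $l\le1/2$. All consistent exclusion programs with maximum degree at most $d$ and all intervals equal to $[l,u]$ are coherent iff $l\le\lambda_d(u)$. If $l>\lambda_d(u)$, then there is a counterexample whose graph is a tree.*

Trees are consistent up to $l=1/2$, whereas $\lambda_d(1)$ is asymptotic to $1/(ed)$. The next result shows that Shearer's criterion also appears without negative evidence.

**Theorem 4.4** *Consider a consistent exclusion program with $l=u=p$. Its tight answers for atoms under conjunctions of atoms hold in a common conditional probability iff $Z_U(p)\ge0$ for all $U\subseteq V$.*

### 4.4 EXAMPLES

**Example 4.5** Replace $.4$ in Example 3.2 by $l\le 1/2$. The program is coherent iff $1-3l+l^2\ge0$, that is, iff $l\le(3-\sqrt5)/2\approx.382$.

**Example 4.6** The following program says that hermits know nobody:

$$\{(hermit(X)|knows(X,Y))[0,0],\ (hermit(X)|\top)[.01,1],\ (knows(X,Y)|\top)[.01,1]\}.$$

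Over $n$ constants, its graph is a disjoint union of stars with $n$ leaves. It is consistent for all $n$. It is coherent iff $.99^n\ge.01$, that is, iff $n\le458$.

## 5 RELATIONSHIP TO MAXIMUM ENTROPY

The maximum entropy semantics [8] conditions the model $ME$ of $P$ that has the greatest entropy. One may hope that it selects a point in each lexicographic interval, at least when $P$ is coherent. This fails systematically.

**Theorem 5.1** *Let $P$ be a consistent exclusion program with positive lower bounds. Let $a$ have a neighbor and $u_a<1/2$, and let $\alpha$ say that all neighbors of $a$ are false. Then the tight answer for $(a|\alpha)$ has its interval inside $[l_a,u_a]$, but $ME(a|\alpha)>u_a$.*

For example, two exclusive facts $a,b$ with interval $[.1,.3]$ are coherent, but $ME(a|\neg b)=3/7$. A change of prior restores agreement under the hypothesis of the classical Local Lemma.

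**Theorem 5.2** *Let $P$ be an exclusion program, and let $y\in(0,1)^V$ satisfy*

$$y_a\le u_a\quad\text{and}\quad l_a\le y_a\prod_{b\text{ adjacent to }a}(1-y_b)\qquad\text{for all }a\in V.$$

*Then $P$ is consistent, and its model of least relative entropy to the product distribution with marginals $y$ induces a witness.*

This is asymptotically optimal in the setting of Theorem 4.3. For $d\ge3$ and $y=\min(u,1/(d-1))$, it covers all $l$ up to

$$y(1-y)^d=(1-y^2)^d\,\lambda_d(u)\ \ge\ \bigl(1-d/(d-1)^2\bigr)\,\lambda_d(u).$$

## 6 ALGORITHM

We now turn to arbitrary programs and consider the following problem.

COHERENCE: Given a consistent ground program $P$ with rational bounds, decide whether $P$ is coherent.

The algorithm below applies the usual iteration of linear programs for conditional assessments (cf. [2, 18]) to the set of all answers.

---

**Algorithm coherence**

1. Compute the tight answers $(b|\alpha)[l,u]$ for all atoms $b$ and all evidence $\alpha$. Set $E:=W$.
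2. Find a distribution $\pi$ on $E$ such that $l\,\pi(\alpha)\le\pi(b\wedge\alpha)\le u\,\pi(\alpha)$ for each of these answers with $\alpha\subseteq E$. If there is none, **return** No.
3. Remove the support of $\pi$ from $E$. If $E=\emptyset$, **return** Yes. Otherwise go to Step 2.

---

**Theorem 6.1** *Algorithm coherence decides* COHERENCE *in exponential time.*

## 7 COMPUTATIONAL COMPLEXITY

Our second main result is a matching lower bound.

**Theorem 7.1** COHERENCE *is EXP-complete. Hardness holds for 1-conjunctive programs whose only defaults are*

$$(g_0|\top)[1/2,1],\qquad (g_1|\top)[1/2,1],\qquad (f|\top)[1/3,1].$$

Table 1 compares this with the results of [11]. Condition (L) can be checked in polynomial space. So no criterion of comparable complexity covers all 1-conjunctive programs, unless PSPACE = EXP.

Table 1: Propositional complexity under lexicographic entailment

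| | general case | 1-conjunctive case |
| --- | --- | --- |
| consistency [11] | NP-complete | NP-complete |
| one tight answer [11] | $F\Delta_2^P$-complete | $F\Delta_2^P$-complete |
| coherence | EXP-complete | EXP-complete |

One might try to change the semantics only where it is incoherent. A *repair* assigns to each consistent ground 1-conjunctive program a set of conclusions $(b|\alpha)[l,u]$, with atoms $b$ and evidence $\alpha$, such that:

1. some conditional probability on $W$ satisfies all of them;
2. they include all tight answers of this form whenever the program is coherent.

**Corollary 7.2** *If the conclusions of some repair can be recognized in polynomial space, then PSPACE = EXP.*

## 8 SUMMARY AND OUTLOOK

For clash-free inheritance programs, inheritance with overriding is compatible with conditioning exactly under condition (L). For exclusion programs, this gives a sharp threshold, which relative entropy attains asymptotically. For ground programs in general, coherence is EXP-complete, and the low complexity of lexicographic entailment cannot survive a repair unless PSPACE = EXP.

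We have not characterized inheritance programs with clashes, and our comparison with maximum entropy covers only exclusion programs. The lower bound concerns exact coherence. It would be interesting to know the complexity when all answers may be widened by a fixed tolerance.

## APPENDIX A: PROOFS FOR SECTION 4

Let $\Gamma^+(A)$ consist of $A$ and its neighbors. Splitting the sum defining $Z_U$ according to whether $a\in I$ gives

$$Z_U(p)=Z_{U-a}(p)-p_aZ_{U-\Gamma^+(a)}(p)\qquad(a\in U). \tag{1}$$

For an independent set $A$ and a set $N$ disjoint from it, $A\bar N$ is the event that all of $A$ is true and all of $N$ is false. We write $\bar N$ when $A=\emptyset$. A property is *free* in $A\bar N$ iff it lies outside $\Gamma^+(A)\cup N$. The event determines the truth values of all other properties.

**Lemma A.1** *Let $l\le u$ in $[0,1]^V$. Condition (L) holds iff some conditional probability $\nu$ on the independent sets satisfies $\nu(a|A\bar N)\in[l_a,u_a]$ whenever $a$ is free in $A\bar N$. In that case, $\nu$ can be chosen as a limit of conditional probabilities induced by positive distributions.*

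**Proof.** Suppose that $\nu$ exists, and write $Z_U=Z_U(l)$. We show by induction on $|U|$ that

$$Z_U\ \ge\ \nu(\neg a\,|\,\overline{U-a})\,Z_{U-a}\qquad(a\in U). \tag{2}$$

Put $N=U-a$ and $T=U-\Gamma^+(a)$. Apply the induction hypothesis while adding one element at a time, first from $\emptyset$ to $T$ and then from $T$ to $N$. This gives $Z_T\ge0$ and $Z_N\ge\nu(\bar N|\bar T)Z_T\ge0$.

Since $a$ excludes its neighbors, $a\wedge\bar T$ implies $\bar N$. Hence

$$l_a\le\nu(a|\bar T)=\nu(a|\bar N)\,\nu(\bar N|\bar T).$$

It follows that $l_aZ_T\le\nu(a|\bar N)Z_N$, and (1) yields (2). As $\nu(a|\bar N)\le u_a$ and $Z_N\ge0$, we obtain (L).

For the converse, first let $p$ be a positive vector with all $Z_U(p)>0$. Shearer's measure on the independent sets is

$$w_p(I)=p^IZ_{V-\Gamma^+(I)}(p)=\sum_{J\supseteq I\text{ independent}}(-1)^{|J-I|}p^J .$$

It is positive. Möbius inversion gives $\sum_{I\supseteq A}w_p(I)=p^A$ for independent $A$, so it is a distribution. Inclusion–exclusion then gives $w_p(A\bar N)=p^AZ_{N'}(p)$, where $N'=N-\Gamma^+(A)$. For free $a$, we thus have

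$$w_p(a|A\bar N)=p_a\frac{Z_{N'-\Gamma^+(a)}(p)}{Z_{N'}(p)}=1-\frac{Z_{N'\cup\{a\}}(p)}{Z_{N'}(p)}. \tag{3}$$

By (1), $Z_U(p)$ decreases as $U$ grows. So this value is at least $p_a$.

Now assume (L). By induction, all $Z_U(l)\ge0$. Let $0<\theta<1$, and let $R\subseteq V$ contain each element independently with probability $\theta$. Comparing coefficients shows that

$$Z_U(\theta l)=\mathbb E\,Z_{U\cap R}(l).$$

Thus $Z_U(\theta l)\ge(1-\theta)^{|U|}>0$. Moreover, $Z_{U\cap R}(l)\ge(1-u_a)Z_{(U-a)\cap R}(l)$ for every $R$, so $(\theta l,u)$ satisfies (L).

For small $\varepsilon>0$, we may therefore use $p_a=\theta l_a+\varepsilon$ in (3). As $\varepsilon\to0$, the value (3) tends to a point of $[\theta l_a,u_a]$. Choose $\theta_n\to1$, and then $\varepsilon_n\to0$ fast enough that the distance of each value (3) from $[l_a,u_a]$ tends to zero. By (C1), a subsequence converges to the required $\nu$. ∎

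Now fix a consistent clash-free inheritance program and evidence $\alpha$, with property literals $A\bar N$. The types satisfying the class literals of $\alpha$ are closed under intersection. So there is a least one, $t=t(\alpha)$.

We use the following observation, called *thinning*. Given a distribution on $\alpha$, we can lower the marginals of the free properties to any smaller nonnegative values, by deleting these properties at random. All other atoms are unaffected.

**Lemma A.2** *Every $Pr\in M_\alpha$ has $Pr(a)\in J^t_a$ for all free $a$. Conversely, every distribution on $\alpha$ that has this property and is concentrated on the type $t$ belongs to $M_\alpha$. There are such distributions with free marginals $m^t$, and with free marginals $l^t$.*

**Proof.** Take a distribution with marginals $m^t$, which exists by clash-freeness. Restrict its independent sets to the free properties, and add $t\cup A$. Together with thinning, this proves the last claim.

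For a distribution $Pr$ on $\alpha$, the score of the satisfied defaults is a sum of the following contributions.

- Defaults with $B\not\subseteq t$ are all satisfied if $Pr$ is concentrated on $t$.
- Defaults with $B\subseteq t$ have $Pr(B)=1$. Those whose head is not free contribute a constant.
- For each free $a$, the defaults with head $a$ and $B\subseteq t$ contribute the score of $Pr(a)$. This is greatest exactly on $J^t_a$.

The distributions described in the lemma maximize all contributions at once. The lexicographic order is compatible with addition. So they belong to $M_\alpha$, and every member of $M_\alpha$ must maximize every contribution. ∎

**Proof of Theorem 4.1.** Let $\mu$ be a witness and $t$ a type. Let $\tau$ be the conjunction of class literals that describes $t$ completely. By Lemma A.2, $\mu(a|\tau\wedge A\bar N)\in[l^t_a,u^t_a]$ for all free $a$. Lemma A.1, applied to $\nu(\cdot|E)=\mu(\cdot|\tau\wedge E)$, gives (L).

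Conversely, assume (L) for every type $t$. Let $w^t_n$ be positive distributions that induce in the limit a conditional probability $\nu^t$ as in Lemma A.1. Put

$$\delta_n=\frac1n\min_{t,I}w^t_n(I),\qquad w_n(t\cup I)=\delta_n^{|t|}\,w^t_n(I).$$

Let $\mu$ be a limit point of the conditional probabilities induced by the $w_n$.

Fix $\alpha$ and $t=t(\alpha)$. The worlds of type $t$ in $\alpha$ have total weight at least $n\delta_n^{|t|+1}$. Every other type in $\alpha$ is larger, and has total weight at most $\delta_n^{|t|+1}$. So $\mu(\cdot|\alpha)$ is concentrated on $t$, and for free $a$,

$$x_a:=\mu(a|\alpha)=\nu^t(a|A\bar N)\in[l^t_a,u^t_a].$$

On classes and on properties that are not free, $\mu(\cdot|\alpha)$ agrees with the members of $M_\alpha$ supplied by Lemma A.2. Let $a$ be free. One member of $M_\alpha$ has $Pr(a)=l^t_a\le x_a$. We also need one with $Pr(a)\ge x_a$.

If $x_a\le m^t_a$, take the member with free marginals $m^t$. Otherwise $x_a\in[m^t_a,u^t_a]\subseteq J^t_a$. Thin $\mu(\cdot|\alpha)$ so that every free $b\ne a$ gets the marginal $l^t_b$. By Lemma A.2, the result is in $M_\alpha$, and it has $Pr(a)=x_a$. Thus $x_a$ lies in the tight interval, and $\mu$ is a witness. ∎

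**Proof of Corollary 4.2.** (a) Product distributions show clash-freeness, and $Z_U(l)=\prod_{a\in U}(1-l_a)$ satisfies (L).

(b) For $U=\{a,b\}$, condition (L) requires $l^t_a\le u^t_a(1-l^t_b)$.

(c) Here $J_a=[l_a,u_a]$. Thinning a model shows that a consistent exclusion program is clash-free. If (L) holds, then $\nu(\cdot|\top)$ from Lemma A.1 is a model, so the program is consistent. The equivalence now follows from Theorem 4.1.

Suppose that all $Z_U(l)>0$, and let $\mu$ be any witness. Apply (2) to $\mu$ conditioned on $A$, on the graph $G-\Gamma^+(A)$. For free $a$, this gives

$$\mu(a|A\bar N)\ge1-Z_{N'\cup\{a\}}(l)/Z_{N'}(l).$$

The constructed witness attains all these bounds, since $p\to l$ in (3). ∎

**Proof of Theorem 4.3.** Let $l\le y/(1+y)^d$ with $0\le y\le u$. We show by induction on $|U|$ that $Z_U\ge(1-y)Z_{U-a}$, and that $Z_U\ge Z_{U-a}/(1+y)$ if $a$ has fewer than $d$ neighbors in $U$. In particular, all $Z_U\ge0$.

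Let $a$ have $j$ neighbors in $U$. Each of them has fewer than $d$ neighbors in $U-a$. Removing them one at a time gives $Z_{U-\Gamma^+(a)}\le(1+y)^jZ_{U-a}$. By (1),

$$Z_U\ge\bigl(1-y(1+y)^{j-d}\bigr)Z_{U-a}.$$

This proves both claims, and (L) follows from $y\le u$.

Conversely, every tree gives a consistent program: make each of its two color classes the true set with probability $l$, and otherwise take the empty set. Suppose that all trees of degree at most $d$ satisfy (L).

Let $z_h$ be the value of $Z$ on the complete $(d-1)$-ary tree of height $h$, and $z'_h$ its value without the root. Then $z'_0=1$, $z_0=1-l$, and

$$z'_{h+1}=z_h^{d-1},\qquad z_{h+1}=z_h^{d-1}-l\,(z'_h)^{d-1}.$$

These numbers are nonnegative by (L). They are positive by induction, since $z'_h>0=z_h$ would give $z_{h+1}<0$. So $x_h=1-z_h/z'_h<1$ satisfies $x_0=l$ and $x_{h+1}=l/(1-x_h)^{d-1}$. This sequence is nondecreasing.

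Join a new vertex to the roots of $d$ copies of the tree. Condition (L) at this vertex gives $l\le u(1-x_h)^d$. Hence the limit $x$ satisfies $x<1$ and $l=x(1-x)^{d-1}$. For $y=x/(1-x)$, we get $y=l/(1-x)^d\le u$ and $l=y/(1+y)^d$. ∎

**Proof of Theorem 4.4.** By Lemma A.2, the answers require exactly that $\mu(a|A)=p_a$ for all free $a$. They imply $\mu(A|\top)=p^A$ for independent $A$, and so $Z_U(p)=\mu(\bar U|\top)\ge0$ by inclusion–exclusion.

Conversely, apply the construction of Lemma A.1 with lower bounds $p$ and upper bounds 1. By (3) with $N=\emptyset$, it satisfies $\nu(a|A)=p_a$. ∎

## APPENDIX B: PROOFS FOR SECTION 5

**Proof of Theorem 5.1.** Since $a$ is free in $\alpha$, the first claim follows from Lemma A.2. The positive lower bounds of $a$ and of a neighbor give $0<ME(\alpha)<1$.

Suppose that $ME(a|\alpha)\le u_a$. As $a$ implies $\alpha$, we get $ME(a)<u_a$. The worlds in $\alpha$ form pairs $I$, $I\cup\{a\}$ with $a\notin I$. Since $ME(a|\alpha)<1/2$, some pair has $ME(I)>ME(I\cup\{a\})$. Moving a little mass from $I$ to $I\cup\{a\}$ preserves all constraints and increases the entropy, a contradiction. ∎

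**Proof of Theorem 5.2.** Let $Q$ be the product distribution conditioned on $W$. It is positive on $W$, and it is the unique distribution on $W$ of least relative entropy to the product distribution. If $a$ is free in $\alpha$, then

$$Q(a|\alpha)=y_a\,Q(\text{all neighbors of $a$ are false}\mid\alpha).$$

So under any evidence, every atom $b$ that is not asserted has probability at most $y_b$. By the chain rule, the last factor is at least $\prod_b(1-y_b)$, taken over the neighbors of $a$. Thus $Q(a|\alpha)\in[l_a,u_a]$.

For $\alpha=\top$, this shows that $Q$ is a model of $P$. By Lemma A.2, $Q(\cdot|\alpha)\in M_\alpha$ for all evidence $\alpha$. ∎

## APPENDIX C: PROOFS FOR SECTIONS 6 AND 7

**Proof of Theorem 6.1.** If $\mu$ is a witness, then $\mu(\cdot|E)$ always solves Step 2, so the algorithm returns Yes.

Conversely, suppose that it returns Yes after finding $\pi_1,\pi_2,\dots$. Define $\mu(\cdot|F)=\pi_i(\cdot|F)$ for the first $i$ with $\pi_i(F)>0$. This is a conditional probability. If $i$ is the first such index for $\alpha$, then $\alpha\subseteq E$ in round $i$. So $\mu$ satisfies the answers for $\alpha$.

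With $n$ atoms, there are at most $n3^n$ answers. Each is computable in polynomial time with an NP oracle [11, Section 7.2]. There are at most $2^n$ rounds, and each solves a linear program of exponential size. ∎

For Theorem 7.1, we first encode a computation by inequalities. A *rule system* has a finite set $Q$ of *controls*, $m$ binary *cells*, and a list of *rules*. A *configuration* is an element of $X=Q\times\{0,1\}^m$. A rule is a sequence $(q_0,\rho_0),\dots,(q_r,\rho_r)$ with $r\in\{2,3\}$, where the $q_i$ are controls and the $\rho_i$ assign bits to a common set of cells. Repetitions are allowed. The rule stands for the inequalities

$$w(q_0,\rho_0\tau)\ \ge\ \frac12\sum_{i=1}^r w(q_i,\rho_i\tau), \tag{4}$$

where $\tau$ ranges over the assignments to the remaining cells.

**Lemma C.1** *Let $L\in\mathrm{EXP}$. From an input $\xi$, one can compute in polynomial time a rule system in which every rule with $r=3$ assigns all cells, such that:*

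*(a) If $\xi\notin L$, then (4) has a solution $w:X\to[3/4,3/2]$.*

*(b) If $\xi\in L$, then there is a nonempty $X_0\subseteq X$ such that the inequalities involving only members of $X_0$ have no nonzero nonnegative solution on $X_0$.*

**Proof.** EXP equals alternating polynomial space [3]. So we may take an alternating machine for $L$ that works on polynomially many binary cells. We assume that each nonhalting configuration has two successors, possibly equal, and that all computations from the initial configuration $x_0$ halt within $s$ steps. By adding unused cells, we ensure $s+2\le2^m$.

The controls are the pairs of a state and a head position, with all accepting pairs merged into one control $acc$. We add a control $h$, and read tapes also as numbers. The inequalities are as follows.

1. $w(x)\ge w(y)$ for each existential $x$ and each successor $y$, and $w(x)\ge\frac12(w(y)+w(z))$ for each universal $x$ with successors $y,z$.
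2. $w(acc,\sigma)\ge w(acc,\sigma')$ whenever $\sigma$ and $\sigma'$ differ in one cell.
3. $w(h,0)\ge\frac32w(acc,0)$, and $w(h,j+1)\ge\frac12(w(h,j)+w(acc,j))$ for $j<2^m-1$.
4. $w(acc,0)\ge\frac12(w(x_0)+w(h,2^m-1))$.

The coefficients $1$ and $3/2$ are obtained by repetition. Group 1 needs at most two rules per control and scanned bit. Group 2 needs two rules per cell. The increment in group 3 needs one rule per carry length. The two remaining inequalities are single rules that assign all cells, and only the first inequality of group 3 has $r=3$.

(a) Let $v(x)$ be the optimal probability of reaching $acc$ from $x$, when existential moves are chosen and universal moves are made by a fair coin. It satisfies groups 1 and 2, and $v(acc,\cdot)=1$. A nonaccepting configuration whose computations halt within $i$ steps has $v\le1-2^{-i}$, by induction on $i$.

Put $w=(3+v)/4$ on the machine configurations, and $w(h,j)=1+2^{-j-1}$. Groups 1–3 hold. Group 4 holds because $w(x_0)\le1-2^{-s-2}$ and $w(h,2^m-1)=1+2^{-2^m}$.

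(b) Let $X_0$ consist of the configurations of an accepting computation tree and all configurations with control $acc$ or $h$. Let $w\ge0$ be a nonzero solution on $X_0$. By group 2, $w(acc,\cdot)$ is a constant $c$. A positive value propagates up the tree or along the counter, so group 4 gives $c>0$. Then $w(x_0)\ge c$ by group 1, and $w(h,j)>c$ for all $j$ by group 3. This contradicts group 4. ∎

**Proof of Theorem 7.1.** Membership is Theorem 6.1. We turn the system of Lemma C.1 into a program that is coherent iff $\xi\notin L$. This suffices, as EXP is closed under complement.

*The atoms.* Call $g_0,g_1,f$ the *labels*. Each cell has two atoms, one for each bit. We identify an assignment to cells with the conjunction of its atoms.

There is a *marker* atom for each control, with label set $\{g_0\}$. For each rule and each position $i$ in it, there is a further marker, called a *copy* of $q_i$. Its label set is $\{g_1,f\}$ if $i=0$, in which case it is the *target* of the rule, and $\{g_1\}$ otherwise.

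Finally there are *link* atoms, each with a set of *ends* $(p,\rho)$, where $p$ is a marker.

- Each rule has a *rule link*. Its ends are the copies for this rule, paired with the respective $\rho_i$.
- Each copy $p$ of a control $q$ has a *copy link*, with the ends $(q,\emptyset)$ and $(p,\emptyset)$.

The ends of a link have distinct markers and assign the same cells. Two distinct links share at most one marker.

*The program.* The defaults are the three facts in the theorem. The strict constraints are as follows.

- No two markers are true, and no cell has both bits.
- A marker implies the labels in its label set and excludes the others.
- For each end $(p,\rho)$ of a link $e$, we have $p\wedge\rho\Rightarrow e$ and $p\wedge e\Rightarrow\rho$. The link excludes all markers that are not at its ends.
- A rule link $e$ with target $p$ implies $g_1$ and excludes $g_0$, and $e\wedge f\Rightarrow p$.
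- For the copy link $e$ of a copy $p$ of $q$, we have $e\wedge g_0\Rightarrow q$, $e\wedge g_1\Rightarrow p$, and $e\wedge f\Rightarrow p$.

These amount to polynomially many Horn clauses, so the program is 1-conjunctive. Every world has a *partial tape*, in which cells without a bit are *blank*. There are three kinds of worlds.

- A *node* contains a marker. There is exactly one node $(p,\sigma)$ for each marker $p$ and partial tape $\sigma$. It contains the links that have an end $(p,\rho)$ with $\rho\subseteq\sigma$.
- A *sink* contains no marker and no link. Its labels and its partial tape are arbitrary.
- A *stub* contains a link but no marker. Its label set is $\{g_1\}$ if it contains a rule link, and empty if it contains a copy link.

The point mass on a sink with all three labels satisfies the program, which is therefore consistent.

Call a distribution on $\alpha$ *full* iff it satisfies the default of every label that occurs in some world of $\alpha$. No other default can be satisfied on $\alpha$. So if a full distribution exists, then $M_\alpha$ consists exactly of the full distributions.

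*If $\xi\in L$, there is no witness.* Suppose that $\mu$ is one. For a link $e$ and an assignment $\tau$ to all cells not assigned by its ends, consider the evidence $\alpha=e\wedge\tau$. Its worlds are the nodes $(p,\rho\tau)$ for the ends $(p,\rho)$ of $e$, together with some stubs.

If $e$ is a copy link, then the uniform distribution on the two nodes is full. Thus $\mu(g_0|\alpha)\ge1/2$ and $\mu(g_1|\alpha)\ge1/2$. These labels single out the two nodes, so each node has probability $1/2$.

If $e$ is a rule link, then the point mass on the target node is full. Thus $\mu(f|\alpha)\ge1/3$. The label $f$ singles out the target node. So its probability is at least half the total probability of the other nodes.

Let $E$ be the set of nodes $(p,\sigma)$ such that $p$ is a control $q$ or a copy of $q$, and $(q,\sigma)\in X_0$. By (C2), $\mu(\cdot|E)$ has the same value at a copy as at its control, and it satisfies all inequalities (4) within $X_0$. It is nonzero, which contradicts Lemma C.1(b).

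*If $\xi\notin L$, there is a witness.* Take $w$ from Lemma C.1(a). Extend it by the value 1 to all tapes with a blank, and give each copy the values of its control. Then (4) also holds when $\tau$ has a blank, since in that case $r=2$ and all values are 1.

Give the node $(p,\sigma)$ the weight $w(p,\sigma)\,n^{b}$, where $b$ is the number of blanks in $\sigma$. Give each sink the weight $n^{m+1}$ and each stub the weight $1/n$. Let $\mu$ be the limit of the induced conditional probabilities as $n\to\infty$. It suffices to show that $\mu(\cdot|\alpha)$ is full for all evidence $\alpha$.

Since the strict constraints are Horn, $\alpha$ has a least world $I$. Since $\alpha$ is a conjunction of literals, every world between $I$ and a world of $\alpha$ belongs to $\alpha$.

If $I$ is a sink, then $\mu(\cdot|\alpha)$ is uniform on the sinks in $\alpha$. Every label that is not negated in $\alpha$ has probability at least $1/2$, as required.

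Otherwise $\alpha$ contains no sink. If it contains a stub, then $I$ is a stub, and a link of $I$ belongs to all worlds of $\alpha$. Hence every label of a stub in $\alpha$ holds throughout $\alpha$, and only the labels of nodes need attention.

We may therefore assume that $\alpha$ contains nodes, so that $\mu(\cdot|\alpha)$ is concentrated on them. If they all have the same marker, their labels have probability 1. So assume that at least two markers occur. Then $I$ has no marker, and each link of $I$ has all these markers at its ends. Thus $I$ has exactly one link $e$.

Let $\tau$ be the partial tape of $I$ on the cells not assigned by the ends of $e$. Consider any node $J$ in $\alpha$. It contains $e$, so its marker belongs to an end $(p,\rho)$ of $e$, and its tape extends $\rho\tau$. As sets of atoms,

$$I\subseteq(p,\rho\tau)\subseteq J.$$

So $(p,\rho\tau)$ also belongs to $\alpha$. The nodes of this form all have the same number of blanks, and every other node in $\alpha$ has fewer. Hence $\mu(\cdot|\alpha)$ is concentrated on these nodes, one for each marker occurring in $\alpha$, and it is proportional to $w$ on them.

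If $e$ is a copy link, there are two such nodes, each of probability $1/2$. So every occurring label has probability at least $1/2$. If $e$ is a rule link, then $g_1$ is certain and $g_0$ does not occur. If $f$ occurs, then the target node is present, and (4) gives it probability at least $1/3$. In every case $\mu(\cdot|\alpha)$ is full. ∎

**Proof of Corollary 7.2.** By the two properties of a repair, a program is coherent iff all its tight answers for atoms under evidence are conclusions of the repair. We can enumerate the pairs $(b,\alpha)$ and compute their tight answers in polynomial space [11, Section 7.2]. So the 1-conjunctive case of COHERENCE would be in PSPACE, and Theorem 7.1 applies. ∎
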